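# Optimal Resilient Control Strategies in Non-Zeno Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler is resilient if, after every error, it completes the repair almost surely, and within cost $R$ with probability at least $\wp$. For Markov decision processes, Baier et al. compute a resilient scheduler of maximal long-run availability in pseudo-polynomial time. We study this problem against an adversary, in finite turn-based stochastic games. We keep their assumption that no error occurs during a repair, and add that every cycle of non-operational states has positive cost. Although the players move in turns, resilience makes their choices effectively simultaneous. The optimal availability can be irrational and unattained, and it can be positive while all finite-memory resilient schedulers have availability zero. We prove that it is the value of a finite concurrent game, and hence algebraic. Comparing it with a rational number is PSPACE-complete for unary $R$ and EXPSPACE-complete for binary $R$. If $\wp$ may be lowered by $\varepsilon$, a finite-memory scheduler matches the optimum. It is obtained from one turn-based stochastic mean-payoff game of size polynomial in the input, $R$ and $1/\varepsilon$.

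## 1 Introduction

A resilient system should recover quickly from errors and still do useful work in the long run. These aims compete, because the fastest repair need not leave the system in the best condition. Baier, Dubslaff, Korenčiak, Kučera and Řehák [2] formalized this trade-off for Markov decision processes (MDPs). They maximize the expected mean payoff, called availability, subject to a probabilistic deadline that applies anew after each error. When the deadline is given in unary, they compute an optimal finite-memory scheduler in polynomial time.

In an MDP, everything outside the controller's hands follows a known distribution. This excludes attackers, unspecified workloads and third parties on which a repair depends. Game models of resilience [10, 15] include such an opponent, but have no probabilistic deadlines. In this paper, we consider the problem of [2] for systems with both random and adversarial behavior.

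**Our contribution.** We determine the complexity of this problem for turn-based stochastic games. As in [2], errors do not occur during repairs. We also assume that every cycle of non-operational states has positive cost, which holds, for example, when costs measure time. This second assumption is not made in [2], and we do not settle the case of games that violate it.

| | MDPs [2] | Stochastic games |
|---|---|---|
| Existence of a resilient scheduler, unary $R$ | in P | in P |
| Optimal availability $\ge\vartheta$, unary $R$ | in P | PSPACE-complete |
| Optimal availability $\ge\vartheta$, binary $R$ | PSPACE-hard, in EXPTIME | EXPSPACE-complete |
| Optimal availability | rational, attained | algebraic, possibly unattained |
| Finite memory | suffices | may achieve only 0 |

The difference arises because the deadline ties together decisions on different branches of a repair. The controller commits on one branch without learning what the environment would have done on another. We show that each repair is therefore one move of a *concurrent* game. That game is too large to construct within our space bound, so we analyze it through planar Pareto curves. The lower bounds use the same curves as a storage device.

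We also show that lowering $\wp$ by any $\varepsilon>0$ restores finite memory, with no loss against the original optimum.

**Example.** Let $R=0$ and $\wp=1/2$. The operational states $op_0$ and $op_8$ have payoffs 0 and 8, and both lead to the initial state $error$. The operational states $down$ and $up$ are absorbing, with payoffs 0 and 2. From $error$, a fair coin decides whether the fault is local ($loc$) or lies with a supplier ($sup$).

| State | Owner | First action | Second action |
|---|---|---|---|
| $loc$ | controller | quick: $down$ | slow: $wait\to op_0$ |
| $sup$ | environment | help: $ok\to op_8$ | refuse: $alt$ |
| $alt$ | controller | quick: $op_0$ | slow: $wait'\to up$ |

The states $wait$ and $wait'$ have cost 1, and all other costs are 0. Suppose that, in the current repair, the controller plays quick at $loc$ with probability $x$ and slow at $alt$ with probability $y$. Resilience means $y\le x$. To respond to a refusal by replacing the supplier, the controller must thus accept a risk of going down, and this risk is present even if the supplier helps.

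This is the dilemma of the Big Match [4]. The optimal availability is $2-\sqrt2$, no resilient scheduler attains it, and every finite-memory resilient scheduler has availability 0. Appendix B proves these claims.

**Related work.** Resilience in non-stochastic games has been measured by the number of faults or disturbances that a controller tolerates [10, 15]. Grover et al. [9] extend disturbance counting to stochastic games with safety and reachability objectives. These works do not optimize availability under recovery deadlines.

Chen et al. [7] introduced the recursion on Pareto sets that we use in Lemma 4, and proved PSPACE-hardness for an unbounded number of objectives. Brenguier and Forejt [5] proved decidability for stopping games with two objectives. Our games need not stop, and their constraint is renewed at every error.

For concurrent games we rely on Mertens and Neyman [14]. Expressing a limit value in the theory of the reals follows [6], and our refinement of cells follows Koiran and Perifel [11]. Balaji et al. [3] simulate iterated straight-line programs over numbers by finite-horizon MDPs. Our lower bound adapts this idea to programs over polygons. Gadgets that multiply centered values, similar in purpose to our Lemma 9, appear for concurrent games in [1].

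## 2 Notations and problem statement

### 2.1 Stochastic games

A *stochastic game* $\mathcal G$ has a finite state set $S$, an initial state $s_{init}$ and rational transition probabilities $P(s,\alpha,t)$. Each state has at least one enabled action. It belongs either to the *controller* or to the *environment*, and its owner selects the action.

A path is an alternating sequence of states and actions. We write $|\pi|$ for the number of transitions of a finite path $\pi$, and $last(\pi)$ for its last state. A *scheduler* of a player assigns a distribution on the enabled actions to each finite path that ends in one of that player's states. We use $\sigma$ for the controller and $\tau$ for the environment.

A *$\sigma$-path* is a finite path from $s_{init}$ on which $\sigma$ gives positive probability to every action taken by the controller. The residual scheduler after $\pi$ is $\sigma{\uparrow}\pi$. A scheduler has *finite memory* if it is implemented by a finite automaton, possibly with randomized outputs and updates.

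### 2.2 Stochastic games with repair

A *game with repair* also has disjoint sets $Err$ and $Op$ of error and operational states, and functions $cost,\mathit{payoff}\colon S\to\mathbb N$. Costs vanish on $Op$, and payoffs vanish outside $Op$. The cost of a path is the sum of the costs of its states. We require:

- (∗) Between any two visits to $Err$, a path visits $Op$.
- (∗∗) Every cycle that avoids $Op$ contains a state of positive cost.

The states outside $Err\cup Op$ are *repair states*. We may assume that they are visited only while an error is pending. Otherwise, we use a second copy of each repair state when no error is pending, and declare this copy operational with payoff 0.

### 2.3 Long-run availability and resilient schedulers

Fix a rational $\wp\in(0,1]$ and a bound $R\in\mathbb N$. The event $\Diamond^{\le R}Op$ says that $Op$ is reached by a prefix of cost at most $R$.

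**Definition 1.** A scheduler $\sigma$ is *resilient* if, for every $\sigma$-path $\pi$ ending in an error state $e$ and every $\tau$,

$$\Pr\nolimits_e^{\sigma\uparrow\pi,\tau}(\Diamond^{\le R}Op)\ge\wp, \tag{Res}$$

$$\Pr\nolimits_e^{\sigma\uparrow\pi,\tau}(\Diamond Op)=1. \tag{ASRep}$$

It is *punctual* if it satisfies (Res).

Let $\mathrm{MP}=\liminf_n\frac1n\sum_{i<n}\mathit{payoff}(s_i)$, and put

$$\mathrm{Avail}^\sigma=\inf_\tau\mathbb E^{\sigma,\tau}_{s_{init}}[\mathrm{MP}],\qquad \mathrm{Avail}^{\max}=\sup_{\sigma\text{ resilient}}\mathrm{Avail}^\sigma .$$

The *resilience-availability problem* asks whether a resilient scheduler exists and $\mathrm{Avail}^{\max}\ge\vartheta$, for a given rational $\vartheta$. All numbers other than $R$ are written in binary. We let $N$ be the length of the input with $R$ written in unary.

## 3 The results

**Theorem 1.** *The following hold for games with repair, that is, under (∗) and (∗∗).*

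1. *The existence of a resilient scheduler is decidable in time polynomial in $N$.*
2. *If one exists, then $\mathrm{Avail}^{\max}$ is algebraic and equals $\inf_\tau\sup_{\sigma\text{ resilient}}\mathbb E^{\sigma,\tau}_{s_{init}}[\mathrm{MP}]$.*
3. *The resilience-availability problem is PSPACE-complete for unary $R$ and EXPSPACE-complete for binary $R$. Hardness holds for $\wp=1/2$, a fixed $\vartheta$ and payoffs in $\{0,1\}$.*
4. *There is an instance in which $\mathrm{Avail}^{\max}=2-\sqrt2$ is not attained and every finite-memory resilient scheduler has availability 0.*

**Theorem 2.** *Consider a game with repair that has a resilient scheduler for $\wp$ and $R$, and let $0<\varepsilon<\wp$. There is a finite-memory scheduler that is resilient for $\wp-\varepsilon$ and $R$ and whose availability is at least the optimum for $\wp$ and $R$. It is computable in time polynomial in $N$ and $1/\varepsilon$, given one call that returns the values and an optimal memoryless strategy of a turn-based stochastic mean-payoff game.*

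The case $Op=S$ shows that solving such games is unavoidable. With the usual reductions to threshold queries, the algorithm of the preprint [16] answers the call in quasipolynomial time. Our proofs do not use that preprint.

Section 3.1 transforms $\mathcal G$ into a concurrent game, and Section 3.2 derives the upper bounds. Section 3.3 proves Theorem 2, and Section 3.4 proves the lower bounds. Part 4 of Theorem 1 is the example from the introduction.

### 3.1 Transformation

We first prune the game by applying two rules as long as possible.

- Delete a non-operational state from which the controller cannot ensure $\Diamond Op$ almost surely.
- Delete an error state from which it cannot ensure $\Diamond^{\le R}Op$ with probability at least $\wp$.

After each deletion we restore a subgame. We repeatedly disable controller actions that may lead to deleted states, delete controller states without actions, and delete environment states that have a deleted successor.

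**Lemma 1.** *Pruning takes time polynomial in $N$. A resilient scheduler exists iff $s_{init}$ survives. Every resilient scheduler stays in the pruned game.*

*Proof.* Almost-sure reachability is solvable in polynomial time, with a memoryless winning scheduler [8]. By (∗∗), cost-bounded reachability is solved by backward induction over the pairs of a state and a remaining budget. The numbers involved have polynomial length.

By induction on the deletions, no $\sigma$-path of a resilient $\sigma$ ends in a deleted state. For the first rule, note that an error is pending at every non-operational state, so (ASRep) applies.

Conversely, let $\sigma_{as}$ be a memoryless scheduler that reaches $Op$ almost surely from all states of the pruned game. Let $\sigma_0$ play optimally for $\Diamond^{\le R}Op$ after each error, and follow $\sigma_{as}$ once the budget is exceeded. Then $\sigma_0$ is resilient from every surviving state in $Op\cup Err$. ∎

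This proves part 1 of Theorem 1. From now on, $\mathcal G$ is pruned.

An *episode* starts in an error state $e$. It ends *on time* when it reaches $Op$, and ends *late* as soon as its cost exceeds $R$. By (∗∗) and pruning, its length lies between 1 and $D=(|S|+1)(R+1)$. The episodes from $e$ are thus the leaves of a finite game tree.

A *plan* is a deterministic scheduler on this tree. By Kuhn's theorem [12], schedulers on the tree and distributions on plans are interchangeable: they induce the same laws on the leaves against every opponent. Let $Q_e$ consist of the distributions on controller plans that end on time with probability at least $\wp$ against every environment plan. This is a nonempty polytope. A scheduler is punctual iff, after every $\sigma$-path to an error $e$, its behavior in the episode corresponds to a point of $Q_e$.

Define a finite concurrent game $\mathcal H$ as follows. The states outside $Err$ behave as in $\mathcal G$. In $e\in Err$, the controller selects a vertex of $Q_e$, and the environment simultaneously selects a plan. A leaf $\pi$ is drawn from the resulting law. The play then passes through $|\pi|-1$ fresh states of payoff 0 and arrives at $last(\pi)$.

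Every play of $\mathcal G$ determines a state sequence of $\mathcal H$ with the same payoff at every step. For $0<\beta<1$, Shapley's equations [18] for the $\beta$-discounted value $v_\beta$ of $\mathcal H$ reduce on $S$ to $v_\beta=\Psi(\beta,v_\beta)$, where

$$\Psi_s(\beta,v)=(1-\beta)\,\mathit{payoff}(s)+\beta\operatorname*{opt}_\alpha\sum_tP(s,\alpha,t)\,v(t)\qquad(s\notin Err),$$

$$\Psi_e(\beta,v)=\max_{x\in Q_e}\ \min_{\text{plans }j}\ \mathbb E^{x,j}\big[\beta^{|\pi|}v(last(\pi))\big]\qquad(e\in Err).$$

Here opt is max in controller states and min in environment states. The map $\Psi$ is continuous, and $\Psi(\beta,\cdot)$ is a monotone contraction for $\beta<1$.

**Proposition 2.** *The limit $v=\lim_{\beta\to1}v_\beta$ exists and satisfies $v=\Psi(1,v)$. Moreover,*

$$\mathrm{Avail}^{\max}=v(s_{init})=\inf_\tau\sup_{\sigma\text{ resilient}}\mathbb E^{\sigma,\tau}_{s_{init}}[\mathrm{MP}].$$

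The proof uses the next lemma, which is proved in Appendix A.

**Lemma 3.** *In a pruned game, for every punctual $\sigma$ and every $\varepsilon>0$, there is a resilient $\sigma'$ with $\mathrm{Avail}^{\sigma'}\ge\mathrm{Avail}^\sigma-\varepsilon$.*

*Proof of Proposition 2.* We use the theorem of Mertens and Neyman [14]. In a finite concurrent zero-sum game, the discounted values converge to a limit $v$. For every $\varepsilon>0$, the maximizer can ensure that the expected lower average payoff is at least $v-\varepsilon$, and the minimizer can ensure that the expected upper average is at most $v+\varepsilon$. Their strategies depend only on past states and payoffs. In $\mathcal H$, they therefore depend only on past states.

Such a controller strategy induces a punctual $\sigma$ in $\mathcal G$: at an error $e$, its mixed action is a point of $Q_e$, which $\sigma$ plays during the episode.

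Fix any $\tau$. After each history of $\mathcal G$ that ends outside an episode or at its start, $\tau$ determines a mixed action in $\mathcal H$. Average these mixed actions, with their conditional probabilities, over the histories that have the same state sequence in $\mathcal H$. The controller's mixed action is the same for all these histories, and transitions are bilinear. We thus obtain an environment strategy in $\mathcal H$ that gives the same law of state sequences. Hence $\mathrm{Avail}^\sigma\ge v(s_{init})-\varepsilon$, and Lemma 3 yields $\mathrm{Avail}^{\max}\ge v(s_{init})$.

The symmetric argument applies to the environment, because $Q_e$ is convex. It gives a single $\tau$ that holds every punctual scheduler to at most $v(s_{init})+\varepsilon$. Finally, $v=\Psi(1,v)$ follows by continuity. ∎

### 3.2 Solving the resilience-availability problem

An episode tree can be exponential in $N$, and it can have doubly exponentially many plans. We therefore describe $\Psi$ without constructing $\mathcal H$.

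For $V\subseteq\mathbb R^2$, let ${\downarrow}V$ be the set of points that are coordinatewise below a point of $V$. A *polygon* is a set ${\downarrow}\operatorname{conv}V$ with $V$ finite and nonempty. Polygons are closed under intersection, Minkowski sum $+$, positive scaling of each coordinate, and the operation $K\sqcup K'=\operatorname{conv}(K\cup K')$.

Fix $\beta\in(0,1]$ and $v\in\mathbb R^S$. Consider the remainder $\pi$ of an episode that has reached $s$ with remaining budget $r$, before paying $cost(s)$. Let $K(s,r)$ contain the pairs $(x,y)$ for which one controller scheduler ensures, against all $\tau$,

$$\Pr(\text{on time})\ge x\quad\text{and}\quad\mathbb E\big[\beta^{|\pi|}v(last(\pi))\big]\ge y.$$

Then $\Psi_e(\beta,v)=\max\{y:(\wp,y)\in K(e,R)\}$.

**Lemma 4** (cf. [7])**.** *If $s\in Op$, then $K(s,r)={\downarrow}(1,v(s))$. If $cost(s)>r$, then $K(s,r)={\downarrow}(0,v(s))$. Otherwise, $K(s,r)$ is obtained from the polygons*

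$$\operatorname{diag}(1,\beta)\sum_tP(s,\alpha,t)\,K(t,r-cost(s)),$$

*one for each enabled action $\alpha$, by $\sqcup$ in controller states and by $\cap$ in environment states.*

*Proof.* Associate with a controller scheduler the pair of its two worst-case values, minimized separately. The environment observes actions and successors. So these pairs are averaged over random choices, and minimized coordinatewise over environment choices. The residual schedulers after different actions and successors can be chosen independently. The claim follows by induction, since the recursion is acyclic by (∗∗). ∎

We use two results of Renegar [17]. Consider $n$ integer polynomials in $k$ variables, of degree at most $d\ge2$ and coefficient length at most $\ell$.

- (R1) They have $(nd)^{O(k)}$ satisfiable sign conditions, which can be listed in space polynomial in $k$ and $\log(nd\ell)$. See [17, Proposition 4.1] and [11, Theorem 1].
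- (R2) A sentence with two quantifier blocks, whose matrix is a disjunction of at most $\ell$ conjunctions of sign conditions on these polynomials, can be decided within the same space bound. This is the parallel bound of [17, Theorem 1.1], read as a space bound.

**Lemma 5.** *In space polynomial in $N$, one can compute a quantifier-free formula $\Phi(\beta,v)$ that is equivalent to $0<\beta<1\wedge v\le\Psi(\beta,v)$. It is in disjunctive normal form, and its length and degree are at most $2^{N^{O(1)}}$.*

*Proof.* Lemma 4 describes all the sets $K(e,R)$ by a circuit with $m=N^{O(1)}$ gates. These are inputs, scalings, and binary gates $\sqcup$, $\cap$ and $+$.

If two polygons have $a$ and $b$ vertices, each binary operation yields at most $a+b$ vertices. For $\sqcup$, the vertices come from the operands. For $\cap$ and $+$, the edge directions do. Thus the polygon at the $i$-th gate has at most $2^i$ vertices.

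We process the gates in topological order. We maintain a partition of $(0,1)\times\mathbb R^S$ into cells, each given by a conjunction of sign conditions. For each cell and each processed gate, we store a list of pairs of rational functions of $(\beta,v)$. At every point of the cell, this list enumerates the vertices at that gate without repetition.

Consider the next gate and one cell. The new vertices are among the following $2^{O(m)}$ *candidates*:

- the old vertices, scaled if the gate is a scaling;
- for $+$, the pairwise sums of old vertices;
- for $\cap$, the intersection points of two lines, each passing through two old vertices or passing through one and parallel to an axis.

Each candidate is a fixed rational expression in at most four old vertices and the scaling factors. At each gate, the degrees and the logarithms of the sums of absolute coefficients therefore grow by at most a constant factor, plus $O(N)$. They remain below $2^{N^{O(1)}}$.

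A point lies in ${\downarrow}\operatorname{conv}V$ iff it is below a point of a segment whose endpoints are in $V$. This is a fixed semialgebraic relation on three points. Apply the polynomials that define it to all triples of candidates and old vertices, and clear denominators. Add the denominators themselves, and the numerators of coordinate differences.

The signs of these $2^{O(m)}$ polynomials determine which candidates are defined, which lie in the new polygon, and which coincide. They also determine the vertices: after removing duplicates, these are the surviving candidates that are not below a segment between other survivors.

Split the cell according to the satisfiable sign conditions of these polynomials together with the cell's own defining polynomials. Polynomials belonging to other cells are not used. Each cell thus has at most $m2^{O(m)}$ defining polynomials. By (R1), it splits into at most $2^{N^{O(1)}}$ cells, and this bound does not depend on the current number of cells. After $m$ rounds there are still only $2^{N^{O(1)}}$ cells.

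Split once more to decide $(\wp,v(e))\in K(e,R)$ for all $e\in Err$, and $v(s)\le\Psi_s(\beta,v)$ for all other $s$. Let $\Phi$ be the disjunction of the cells on which all these conditions hold.

Given read access to the previous table, each round runs in space $N^{O(1)}$. This follows from (R1) and the fact that sums and products of densely written polynomials take polylogarithmic space. We compose the polynomially many rounds by recomputing bits of intermediate tables on demand. The total space is polynomial. ∎

By monotonicity and contraction, $v_\beta$ is the greatest solution of $v\le\Psi(\beta,v)$. Proposition 2 now shows that $\mathrm{Avail}^{\max}\ge\vartheta$ iff

$$\forall\varepsilon>0\ \ \exists\beta,v:\quad \Phi(\beta,v)\ \wedge\ \beta>1-\varepsilon\ \wedge\ v(s_{init})>\vartheta-\varepsilon .$$

By (R2), this is decidable in space polynomial in $N$, which gives both upper bounds. With $\vartheta$ free, the formula defines $\mathrm{Avail}^{\max}$ over the rationals, so this number is algebraic. Part 2 of Theorem 1 follows as well.

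### 3.3 Relaxing the probability threshold

To prove Theorem 2, we let the controller announce rounded promises about finishing on time.

We may assume that each action has at most two successors. To achieve this, expand all transitions into binary trees of one common depth. The new states have one action and cost 0. Below an operational state they are operational and inherit its payoff, and otherwise they are repair states. Resilience and mean payoff are unchanged.

Let $\delta=1/\lceil(D+1)/\varepsilon\rceil$ and $\Lambda=\{0,\delta,\dots,1\}$. We construct a turn-based game $\hat{\mathcal G}$ that agrees with $\mathcal G$ outside episodes. Inside episodes, its positions are triples $(s,r,x)$ with remaining budget $r$ and *promise* $x\in\Lambda$. An error $e$ is entered with budget $R$ and with promise $\wp$ rounded down to $\Lambda$.

An *option* at $(s,r,x)$ consists of an action $\alpha$ and a promise $x_t\in\Lambda$ for each successor $t$. We require $x_t=0$ if the episode ends late at $t$. The *worth* of the option is $\sum_tP(s,\alpha,t)x_t$.

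If $s$ belongs to the environment, the environment first fixes $\alpha$. The controller then selects a distribution on options of expected worth at least $x-\delta$. The play moves to $t$ if the episode ends there, and to $(t,r-cost(s),x_t)$ otherwise. Working backwards, we remove the positions where the controller can be left without a legal choice, and the options that lead to them.

The legal distributions form a polytope whose vertices use at most two options. We keep these vertices as the controller's actions. We let every move, also outside episodes, take two steps with the same payoff. Then $\hat{\mathcal G}$ is a turn-based stochastic mean-payoff game of size polynomial in $N$ and $1/\varepsilon$.

*The value of $\hat{\mathcal G}$ is at least $\mathrm{Avail}^{\max}$.* Let $\sigma$ be resilient. At each history inside an episode, consider the worst-case probability that $\sigma$ ends this episode on time. This is at most its expected value after the next move, whichever action the environment takes. Promising this probability rounded down to $\Lambda$, and promising the rounded $\wp$ at the root, is therefore legal. So $\sigma$ can be played in $\hat{\mathcal G}$ by mixing vertices. Its future behavior depends only on the underlying path of $\mathcal G$, so the additional observations do not help the environment.

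*Every controller strategy of $\hat{\mathcal G}$ satisfies (Res) for $\wp-\varepsilon$.* By induction, if at most $h$ moves of the episode remain, promise $x$ yields an on-time probability of at least $x-h\delta$. Including the initial rounding, the loss is at most $(D+1)\delta\le\varepsilon$.

*Some optimal memoryless strategy satisfies (ASRep).* Take a memoryless strategy that is optimal from all positions [13]. Replace it by $\sigma_{as}$ in the repair states outside episodes that have value 0.

The result is still optimal from all positions. Indeed, the environment could hold the original strategy to 0 after any visit to a position of value 0. The original strategy therefore earns its entire guarantee on plays that avoid such positions, and these plays are unchanged.

Suppose that the environment can now avoid $Op$ with positive probability after an error. Then the induced MDP has an end component of repair states outside episodes. Staying there gives payoff 0, so all its states have value 0 by optimality. Hence $\sigma_{as}$ is played throughout the component, contradicting the choice of $\sigma_{as}$.

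The resulting scheduler of $\mathcal G$ stores the current position as its memory. This proves Theorem 2. ∎

### 3.4 A lower complexity bound

We first evaluate quantified Boolean formulas (QBF) by operations on polygons. We then run these operations inside a single episode.

An *instruction* has the form $X:=Y\sqcup Z$, $X:=Y\cap Z$, $X:=Y+Z$ or $X:=\frac12Y$, where the registers hold polygons.

**Lemma 6.** *There is a fixed set of registers, with fixed initial contents of the form ${\downarrow}z$ for rational $z$, such that the following holds. From a QBF $\psi$ in prenex conjunctive normal form, one can compute in logarithmic space a sequence of instructions after which $X_1\subseteq{\downarrow}(0,0)$, and $(0,0)\in X_1$ iff $\psi$ is true.*

*Proof.* Let $q(t)=(t,-t^2)$. For a finite nonempty set $T$ of positive numbers, let $\Pi(T)={\downarrow}\operatorname{conv}q(T)$. We use the identity

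$$\tfrac12\big(q(t)+q(u)\big)=q\big(\tfrac{t+u}2\big)-\big(0,(\tfrac{t-u}2)^2\big).$$

We also use the following *transfer property*. Let $T$ and $U$ be disjoint, let $K\subseteq\Pi(T)$, and let $t\in T$ and $u\in U$ be adjacent in $T\cup U$. Then

$$\tfrac12\big(q(t)+q(u)\big)\in K\sqcup\Pi(U)\iff q(t)\in K. \tag{1}$$

Indeed, the line through $q(t)$ and $q(u)$ supports both $\Pi(T)$ and $\Pi(U)$. It meets them only in $q(t)$ and $q(u)$, respectively.

*Grids.* Put

$$\Gamma_j=\{1+i2^{-j}:0\le i\le2^j\},\qquad M_j=\Gamma_{j+1}\setminus\Gamma_j,\qquad E_j={\downarrow}(0,4^{-j-2}).$$

For $|a|\le1/4$, we have

$$\Pi(\Gamma_{j+1}+a)=\Pi(\Gamma_j+a)\sqcup\Pi(M_j+a),$$

$$\Pi(M_{j+1}+a)=\tfrac12\big(\Pi(\Gamma_j+a)+\Pi(M_j+a)\big)+E_j.$$

For the second equation, note that the functional $(x,y)\mapsto 2\theta x+y$ is maximized on $\Pi(T)$ at $q(t)$, where $t\in T$ is nearest to $\theta$. The nearest points in $\Gamma_j+a$ and $M_j+a$ can be chosen adjacent in their union. So the average of the two polygons is generated by the midpoints of adjacent points, and the identity above applies.

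The recursion starts from $q(c+a)=q(c)+a(1,-2c)+(0,-a^2)$ for $c\in\{1,\frac32,2\}$. For $a=0$ or $a=\pm2^{-k}$, all these polygons are thus computable from fixed constants, with a fixed number of registers and polynomially many instructions in $j$ and $k$.

*Boolean functions.* For $w\in\{0,1\}^j$, put $t_w=1+\sum_iw_i2^{-i}+2^{-j-1}$. These are the points of $M_j$, and $t_{wb}=t_w+(2b-1)2^{-j-2}$ for each bit $b$.

A polygon $K$ *represents* $f\colon\{0,1\}^j\to\{0,1\}$ if $K\subseteq\Pi(M_j)$, and $q(t_w)\in K$ iff $f(w)=1$. The points $q(t_w)$ are extreme in $\Pi(M_j)$. Hence $\cap$ and $\sqcup$ implement conjunction and disjunction.

Let $b$ be a bit and $a=(2b-1)2^{-j-2}$. There are three further operations, the last two of which follow from (1).

- The polygon $\Pi(M_j+a)$ represents the function on $\{0,1\}^{j+1}$ that tests whether the last bit is $b$.
- If $K$ represents $f$ on $\{0,1\}^j$, then
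$$\big((K\sqcup\Pi(\Gamma_j))+E_j\big)\cap\Pi(M_{j+1})$$
represents $f$ with an unused last argument added.
- If $K$ represents $f$ on $\{0,1\}^{j+1}$, then
$$\Big(\big((K\cap\Pi(M_j+a))\sqcup\Pi(M_j-a)\big)+E_j\Big)\cap\Pi(M_j)$$
represents $w\mapsto f(wb)$.

The first two operations produce any literal as a function of all variables of $\psi$. We accumulate the matrix of $\psi$ literal by literal and clause by clause. We eliminate the quantifiers from the inside, combining the two restrictions by $\cap$ or $\sqcup$. The result is contained in ${\downarrow}q(3/2)$, and it contains $q(3/2)$ iff $\psi$ is true. Finally, we translate it by $-q(3/2)$.

Grids are recomputed whenever they are needed. A fixed number of registers therefore suffices, and generating the instructions requires only a few counters. ∎

A *loop program* has registers $X_i$ with initial contents ${\downarrow}z_i$, where $z_i\in[0,1]^2$ is rational, and layers indexed by $\mathbb Z_L$. A layer simultaneously assigns to each register a value $X_j\circ X_k$, where $\circ$ is $\sqcup$, $\cap$ or the Minkowski average. Step $r=1,2,\dots$ executes layer $r\bmod L$. We write $X_i(r)$ for the contents after step $r$.

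**Lemma 7.** *For every language in PSPACE (respectively EXPSPACE), an input word can be mapped in polynomial time to a loop program and a power of two $R\ge4$, written in unary (respectively binary), with the following properties. The number $L$ divides $R$, we have $X_1(R)\subseteq{\downarrow}(\frac12,\frac12)$, and $(\frac12,\frac12)\in X_1(R)$ iff the word belongs to the language.*

*Proof.* QBF is PSPACE-complete under logarithmic-space reductions [19]. Compose such a reduction with Lemma 6, after padding the input exponentially in the EXPSPACE case. We obtain a polynomial-space machine that prints the required instructions.

Its running time is bounded by a power of two $H$, which is polynomial in the first case and exponential in the second. We let it print one instruction in each step, using $X_1:=X_1\cap X_1$ as a dummy, also after it has halted.

A polynomial-size circuit computes the next configuration, and for each of the finitely many instructions $\iota$ a bit $sel_\iota$ that says whether $\iota$ is printed. Storing every bit together with its negation makes this circuit monotone.

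Let $B\ge1$ bound the absolute values of the initial coordinates in Lemma 6. After $k$ instructions, each register $X$ of that lemma satisfies

$${\downarrow}(-2^kB,-2^kB)\subseteq X\subseteq{\downarrow}(2^kB,2^kB).$$

In round $k=0,1,\dots$, represent true by ${\downarrow}(0,0)$ and false by ${\downarrow}(-2^{k+2}B,-2^{k+2}B)$. Evaluate the circuit with $\cap$ and $\sqcup$. Then update each register of Lemma 6 by

$$X:=\bigsqcup_\iota\,(sel_\iota+X^\iota),$$

where $X^\iota$ is the value that $X$ would have after $\iota$. By the bounds above, each unselected term is contained in the selected one. Finally, double all Boolean registers. This is a loop body of polynomial length, and $H$ repetitions of it carry out the printed sequence.

Next, replace each instruction of the body by two layers, using a register $O={\downarrow}(0,0)$. The first layer performs the instruction, with averaging in place of addition and averaging with $O$ in place of halving. It copies all other registers. The second layer averages every register with $O$, except that the target of an addition is copied.

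Together, the two layers perform the instruction and halve all registers. Since all operations commute with a common positive scaling, the final test is unaffected. Add copying layers to make $L\ge4$ a power of two, and put $R=LH$.

The three remaining operations commute with $z\mapsto cz+(\frac12,\frac12)$. For small $c>0$, this map moves all initial points into $[0,1]^2$. ∎

In the games below, $\wp=1/2$. There are absorbing operational states $good$ and $bad$, with payoffs 1 and 0. All other payoffs are 0, and all unspecified costs are 0. An action can reach an operational state *late* by passing through a repair state of cost $R+1$.

For $x,y\in[0,1]$, the *lottery* $\langle x,y\rangle$ is an action that is on time with probability $x$ and, independently, leads to $good$ with probability $y$ and otherwise to $bad$.

In these games, every scheduler repairs almost surely and every error admits punctual behavior, so nothing is pruned. We can therefore use $v=\Psi(1,v)$ from Proposition 2, together with Lemma 4 for $\beta=1$. The lottery $\langle x,y\rangle$ contributes the polygon ${\downarrow}(x,y)$.

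**Lemma 8.** *From the output of Lemma 7, one can construct in polynomial time a game with repair with an error state $e$ such that*

$$v(e)\le\tfrac34-\tfrac3{10}2^{-R},$$

*with equality iff $(\frac12,\frac12)\in X_1(R)$.*

*Proof.* We first change coordinates so that all polygons have the same height.

Consider a polygon $K$ with vertex set $V\subseteq[0,1]^2$ and maximal second coordinate $\eta$. The three operations of a loop program preserve this class. For intersection, this holds because membership in the class means that $K\subseteq{\downarrow}(1,1)$ and that both coordinate maxima of $K$ are attained on the nonnegative axes. Put

$$K^\flat=K\cap\{y\le x+1\}=\operatorname{conv}\big(V\cup\{(\eta-1,\eta)\}\big)+\operatorname{cone}\{(-1,-1),(0,-1)\}.$$

The map $K\mapsto K^\flat$ commutes with all three operations. This is immediate for $\cap$. For $\sqcup$ and averaging, one inclusion follows from convexity of the half-plane. The other follows from the displayed generators, since the heights combine by maximum and by average, respectively.

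Let

$$A(x,y)=\Big(\frac{x+1}4,\ \frac{y-x+1}2\Big),\qquad F(K)=A(K^\flat).$$

The linear part of $A$ maps the cone above onto the negative quadrant. Hence $F(K)$ is a polygon, and $F$ commutes with the three operations. Moreover, $(0,1)\in F(K)$. For $z=(\xi,\eta)$, the polygon $F({\downarrow}z)$ is generated by $A(z)$ and $(\eta/4,1)$. Both points lie in $[0,\frac12]\times[0,1]$.

For each register $i$ and each $\ell\in\mathbb Z_L$, introduce three repair states.

- In $a_{i,\ell}$, the controller either takes one of the two lotteries given by the generators of $F({\downarrow}z_i)$, or moves to $b_{i,\ell}$.
- The state $b_{i,\ell}$ has cost 1. It moves to $good$ or to $c_{i,\ell}$, each with probability $1/2$.
- If layer $\ell$ assigns $X_j\circ X_k$ to $X_i$, then $c_{i,\ell}$ moves to $a_{j,\ell-1}$ or $a_{k,\ell-1}$. The choice is made by the controller for $\sqcup$, by the environment for $\cap$, and by a fair coin for averaging.

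Every cycle among these states has positive cost. All of them have $v=1$, since their minimal value $\mu$ satisfies $\mu\ge\frac12+\frac12\mu$. We claim that, for $0\le r\le R$,

$$K(a_{i,r\bmod L},r)=(1-2^{-r})(1,1)+2^{-r}F(X_i(r)). \tag{2}$$

For $r=0$, moving to $b_{i,0}$ contributes ${\downarrow}(0,1)$. This is dominated by a lottery, and (2) follows.

For $r>0$, Lemma 4 and the induction hypothesis show that moving to $b_{i,r\bmod L}$ contributes exactly the right-hand side of (2). That polygon contains $(\frac12,1)$, so it contains both lotteries. This proves (2).

Let $\varphi(x,y)=4x+y$. Then $\varphi(A(x,y))=(x+y+3)/2$. By (2) and Lemma 7, the maximum $\kappa$ of $\varphi$ on $K(a_{1,0},R)$ satisfies $\kappa\le5-3\cdot2^{-R}$, with equality iff $(\frac12,\frac12)\in X_1(R)$.

Let $e$ move to $a_{1,0}$ with probability $1/10$. Otherwise, it moves to a controller state with the lotteries $\langle\frac38,1\rangle$ and $\langle\frac58,0\rangle$. On the segment between these two points, $\varphi=5/2$. The maximum of $\varphi$ on $K(e,R)$ is therefore $\kappa/10+9/4$.

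This maximum is attained at a point with first coordinate $1/2$. Indeed, any first coordinate in $[0,1]$ at $a_{1,0}$ is compensated by one in $[\frac49,\frac59]$ on the segment. Consequently, $v(e)=\kappa/10+1/4$. ∎

For binary $R$, the bound in Lemma 8 has exponentially many digits, so it cannot serve as the threshold. We cancel its small term by repeated squaring.

**Lemma 9.** *Let $o$ be an operational state with $v(o)=\frac12+a$, where $0\le a\le\frac12$. A gadget with a constant number of states yields an operational state $o'$ with $v(o')=\frac12+a^2/8$.*

*Proof.* Measure values relative to $1/2$. Any value $ca+c'$ with $c\ge0$ and $c+2|c'|\le1$ is realized by a distribution on $o$, $good$ and $bad$.

Let $o'$ lead to a new error state, where a fair coin selects one of two branches. In the first branch, the controller chooses between an on-time exit of value $-1/4$ and a late exit of value 0. In the second branch, the environment selects a row of the following table, and the controller then selects an exit.

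| | late | on time |
|---|---|---|
| row 1 | $\frac14+\frac a4$ | $\frac a2-\frac14$ |
| row 2 | $\frac14$ | $\frac a4$ |

Let $x$ be the on-time probability in the first branch. Condition (Res) says that, in each row, the late exit has probability at most $x$. The late exit is better in both rows, so the controller uses this allowance fully. The relative value of $o'$ is thus

$$\tfrac18\max_{0\le x\le1}\min\{xa+(1-x)(2a-1),\ (1-x)a\}.$$

The first term increases in $x$ and the second does not. They meet at $x=1-a$, where both equal $a^2$. ∎

Write $R=2^{k+2}$. Start with $good$, where $a=1/2$, and apply Lemma 9 $k$ times. This yields an operational state $o$ with $v(o)=\frac12+8\cdot2^{-R}$.

Let the initial state be operational. It moves to the state $e$ of Lemma 8 with probability $80/83$, and to $o$ with probability $3/83$. The resulting game satisfies (∗) and (∗∗), and

$$\mathrm{Avail}^{\max}\le\frac{80}{83}\Big(\frac34-\frac3{10}2^{-R}\Big)+\frac3{83}\Big(\frac12+8\cdot2^{-R}\Big)=\frac{123}{166}.$$

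Equality holds iff the input word of Lemma 7 belongs to the language. Taking $\vartheta=123/166$ proves both lower bounds in Theorem 1. ∎

## References

1. A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.
2. C. Baier, C. Dubslaff, Ľ. Korenčiak, A. Kučera, V. Řehák. Synthesis of optimal resilient control strategies. ATVA 2017. arXiv:1707.03223.
3. N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP 2019.
4. D. Blackwell, T. S. Ferguson. The Big Match. Ann. Math. Statist. 39, 1968.
5. R. Brenguier, V. Forejt. Decidability results for multi-objective stochastic games. ATVA 2016. arXiv:1605.03811.
6. K. Chatterjee, R. Majumdar, T. A. Henzinger. Stochastic limit-average games are in EXPTIME. Int. J. Game Theory 37, 2008.
7. T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, C. Wiltsche. On stochastic games with multiple objectives. MFCS 2013.
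8. L. de Alfaro, T. A. Henzinger, O. Kupferman. Concurrent reachability games. Theoret. Comput. Sci. 386, 2007.
9. K. Grover, M. Zubia, D. Chakraborty, M. Azeem, N. Jansen, J. Křetínský. Resilient strategies for stochastic systems: how much does it take to break a winning strategy? AAMAS 2026. arXiv:2602.24191.
10. C.-H. Huang, D. Peled, S. Schewe, F. Wang. A game-theoretic foundation for the maximum software resilience against dense errors. IEEE Trans. Software Eng. 42, 2016.
11. P. Koiran, S. Perifel. VPSPACE and a transfer theorem over the reals. Comput. Complexity 18, 2009. arXiv:cs/0610009.
12. H. W. Kuhn. Extensive games and the problem of information. Contributions to the Theory of Games II, 1953.
13. T. M. Liggett, S. A. Lippman. Stochastic games with perfect information and time average payoff. SIAM Review 11, 1969.
14. J.-F. Mertens, A. Neyman. Stochastic games. Int. J. Game Theory 10, 1981.
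15. D. Neider, A. Weinert, M. Zimmermann. Synthesizing optimally resilient controllers. CSL 2018. arXiv:1709.04854.
16. OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, 2026.
17. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symbolic Comput. 13, 1992.
18. L. S. Shapley. Stochastic games. Proc. Natl. Acad. Sci. USA 39, 1953.
19. L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC 1973.

## A Proof of Lemma 3

For a $\sigma$-path $h$, let

$$g(h)=\inf_\tau\mathbb E^{\sigma\uparrow h,\tau}_{last(h)}[\mathrm{MP}].$$

Thus $g(s_{init})=\mathrm{Avail}^\sigma$. Write $h_T$ for the path $h$ extended by the next $T$ steps. The environment may switch to a nearly optimal reply at any stopping time $T$, and MP ignores finite prefixes. For every $\tau$, we therefore have

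$$g(h)\le\mathbb E[g(h_T);\,T<\infty]+\mathbb E[\mathrm{MP};\,T=\infty]. \tag{3}$$

Call $h$ *late* if an episode ends late at its last step. For such $h$, let $T$ be the number of further steps until $Op$ is reached. Then $\mathrm{MP}=0$ on $T=\infty$.

The functions $u_n(\tau)=\mathbb E[g(h_T);\,T\le n]$ are continuous on the compact product space of environment schedulers. They are nondecreasing in $n$, and (3) gives $\sup_nu_n(\tau)\ge g(h)$. By compactness, there is $n(h)\ge1$ such that

$$u_{n(h)}(\tau)>g(h)-\varepsilon2^{-|h|}\qquad\text{for all }\tau. \tag{4}$$

A *timeout* occurs if $Op$ is not reached within $n(h)$ steps after a late path $h$. Let $\sigma'$ follow $\sigma$ until the first timeout. It then finishes the current repair with $\sigma_{as}$ and continues with $\sigma_0$. Timeouts occur only outside episodes, so (Res) is preserved. Condition (ASRep) holds by construction.

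Fix $\tau$ and consider the play under $\sigma$ and $\tau$. Define inspection times, starting from $t_0=0$. If the path $h^k$ at time $t_k$ is late, put $t_{k+1}=t_k+\min\{T,n(h^k)\}$. Otherwise, put $t_{k+1}=t_k+1$. Let $C_k$ be the event that no timeout has occurred by time $t_k$, and let $Y_k=g(h^k)\mathbf 1_{C_k}$.

By (3), an ordinary step does not decrease $Y_k$ in conditional expectation. By (4), a step from a late path decreases it by at most $\varepsilon2^{-t_k}$. Late paths along a play have distinct positive lengths, so

$$\mathbb E[Y_k]\ge\mathrm{Avail}^\sigma-\varepsilon.$$

The definition of $g$ gives $\mathbb E[Y_k]\le\mathbb E[\mathrm{MP};\,C_k]$. Letting $k\to\infty$, we obtain

$$\mathbb E^{\sigma,\tau}[\mathrm{MP};\ \text{no timeout}]\ge\mathrm{Avail}^\sigma-\varepsilon .$$

The schedulers $\sigma$ and $\sigma'$ induce the same measure on plays without timeouts, and $\mathrm{MP}\ge0$. Hence $\mathrm{Avail}^{\sigma'}\ge\mathrm{Avail}^\sigma-\varepsilon$. ∎

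## B Proofs for the example

A *round* starts in $error$. Unless the play is absorbed, the next round starts four steps later. Every play has $\mathrm{MP}\le2$. Recall that resilience means $y\le x$ in each round.

**The optimal availability.** Put $\gamma=\beta^4$ and $V=v_\beta(error)$. The equation for $V$ is

$$V=\max_{0\le y\le x\le1}\min\Big\{\big(1-\tfrac x2\big)\gamma V+4(1-\beta)\beta^3,\ \ \big(1-\tfrac{x+y}2\big)\gamma V+y\gamma\Big\}.$$

Since $8(1-\beta)\beta^3\le2(1-\gamma)$, we have $V\le2$. So $y=x$ is optimal. Substituting $c=\gamma x/(1-\gamma)$ gives

$$V=\max_{0\le c\le\gamma/(1-\gamma)}\min\Big\{\frac{4(1-\beta)\beta^3}{1-\gamma}\cdot\frac1{1+c/2},\ \frac c{1+c}\Big\}.$$

As $\beta\to1$, the first factor tends to 1, and the two terms meet at a point that tends to $c=\sqrt2$. By Proposition 2, $\mathrm{Avail}^{\max}=2-\sqrt2$.

**No optimal scheduler exists.** Let $\sigma$ be resilient, and suppose first that the environment always refuses. If $x=0$ almost surely in every round, then also $y=0$, and the availability is 0.

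Otherwise, let $k$ be the first round in which $x>0$ has positive probability. Let the environment refuse before round $k$ and help in round $k$. By the end of that round, the play has reached $down$ with some probability $\rho>0$, and it has not reached $up$. On the remaining plays, the residual scheduler is resilient, so the environment can hold it arbitrarily close to $2-\sqrt2$ or below. Hence $\mathrm{Avail}^\sigma\le(1-\rho)(2-\sqrt2)$.

**Finite memory yields availability 0.** Let $\sigma$ be resilient with finite memory. Let the environment refuse independently with probability $\eta\in(0,1)$. In each round, the conditional probability of being absorbed in $up$ is $\eta y/2$, and that of being absorbed in $down$ is $x/2$. Therefore $\Pr(\Diamond up)\le\eta$.

The pairs of a state and a memory element form a finite Markov chain. After sufficiently many steps, this chain is in a bottom strongly connected component with probability at least $1-\eta$. From that time on, let the environment always refuse.

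Every bottom component remains closed under this change, because refusing already had positive probability. In a component that does not lie at $up$, the mean payoff is now 0. Thus $\mathrm{Avail}^\sigma\le2(\eta+\eta)$. Since $\eta$ was arbitrary, $\mathrm{Avail}^\sigma=0$. ∎
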